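# A sharp entropy threshold for the number of model runs needed to filter block-isotropic linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A low-rank Kalman filter applies the system matrix to at least one vector per unstable mode at every step. We ask how many such model runs an arbitrary filter needs. We consider time-varying Gaussian systems with a fixed number of blocks of large dimension $N$, in which every step scales each block and rotates it at random. Let $h$ be the sum of the positive Lyapunov exponents, and let $p\le N/2$ be the number of sensors. The critical number of forward and adjoint runs per step is
$$s_c=\frac{2h}{N\log\frac{N}{N-p}},$$
provided that it lies between $1$ and a small multiple of $N$. It is asymptotic to $2h/p$ as $p/N\to0$. Below $(1-\varepsilon)s_c$, every algorithm has mean square error exponential in $N$, for all linear sensors fixed in advance. Above $(1+\varepsilon)s_c$, a back-and-forth filter with a suitable sensor schedule has error $O(N^2/p)$ when $s_c$ is bounded. If $s_c\ge1+\varepsilon$, no bounded number of forward runs alone avoids exponential error.

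## 1. Introduction

In large state estimation problems, the dynamics is usually available as a program that advances one vector by one step, sometimes together with an adjoint program. The number of calls to these programs dominates the cost of filtering. The Kalman filter needs a number of calls per step of the order of the state dimension $n$.

Tsuzuki and Ohki [1] reduce this cost by solving a Riccati equation on an $r$-dimensional subspace generated by the Oja flow. They prove that their filter is stable exactly when $r$ is at least the number $r'$ of unstable modes, and they count its operations. This criterion describes one filter. It leaves open how much computation the estimation problem itself requires, and whether $r'$ is the quantity that determines it.

This paper answers the question for block-isotropic random systems. The state consists of $B$ blocks of dimension $N$, with $B$ fixed and $N$ large. Each block has its own arbitrary Lyapunov exponent, and there are $p\le N/2$ sensors. The deciding quantity is the entropy $h$, the sum of the positive exponents counted with multiplicity. For $p\ll N$, the threshold for $s$ runs per step is
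$$sp/2=h .$$
Thus one run is worth half a nat per sensor, and the runs must remove uncertainty as fast as the dynamics creates it. This has the form of the data-rate theorem [8, 9]. Here, however, the filter receives all measurements in full, and only its use of the model is limited.

Our contributions are the following.

1. A filter without a Riccati equation works at every rate $s\ge\max\{1,(1+\varepsilon)s_c\}$, if $s_c$ is at most a small multiple of $N$ and the sensors are suitably scheduled (Theorem 1).
2. Every filter with $1\le s\le(1-\varepsilon)s_c$, and $s$ at most a small multiple of $N$, has error at least $\exp(cNs_c/s)$ for all sensors fixed in advance (Theorem 2). The filter may be nonlinear and randomized, have unlimited memory, and rerun past models. For $s\ge2$ and suitable sensors, the exponent has the correct order (Proposition 2).
3. If $s_c\ge1+\varepsilon$, a filter without adjoint runs has exponential error at every fixed rate (Theorem 2).

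Section 2 reviews earlier work. Section 3 contains the results and their proofs. Section 4 evaluates two examples, and Section 5 concludes.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $X^+$ for the pseudoinverse. A Haar matrix is uniformly distributed on the orthogonal group. A superscript $b$ selects the $b$th block of a vector. For a real number, $\lambda^+=\max\{\lambda,0\}$. Logarithms are natural.

## 2. Previous work

### 2.1 Low-rank filters

The unstable subspace underlies many reduced filters. Trevisan and Palatella [5] restrict the extended Kalman filter to it, and Tranninger et al. [4] construct such observers for time-varying and nonlinear systems. Global convergence of the Oja flow is proved in [2], and its tracking of a class of time-varying matrices in [3]. Cheng, Sanz-Alonso and Waniorek [6] obtain time-uniform accuracy of ensemble filters with an ensemble size that grows with the unstable dimension. Computation-aware filters [7] account for truncation in their reported covariance. These works analyze particular algorithms and do not bound the cost of all filters.

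The filter in Section 3.2 is a form of the back-and-forth nudging of Auroux and Blum [10]. In a moving frame it is a Kaczmarz iteration with random projections [11]. Sharing a resource among modes in proportion to their entropy is familiar from networked control [18]. What is new here is that this simple filter attains the optimal rate.

### 2.2 Lower bounds for matrix–vector algorithms

Lower bounds on matrix–vector products are known for eigenvectors [12], regression [13] and linear systems [14]. The value of access to the transpose is studied in [14, 19]. These results concern one fixed matrix. In filtering, new matrices and data keep arriving, and the algorithm decides how to distribute its runs over the whole past.

Our proof uses two ideas from message passing. One is to compare a general algorithm with a Bayes estimator that receives Gaussian side information, as Celentano, Montanari and Wu [15] do for first-order methods with a fixed number of iterations. The other is the accounting of extrinsic precisions in vector approximate message passing [16, 17]. We need these ideas for arbitrary measurable algorithms, adaptive schedules, and a number of queries proportional to the dimension, and we prove the required estimates below.

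We use the following standard conditioning property; see [14, 16].

**Proposition 1.** *Suppose that independent Haar matrices and their transposes are applied to adaptively chosen vectors. Given all inputs and outputs, the matrices are independent, and each is uniform among the orthogonal matrices consistent with the answers.*

This follows by induction, because a Haar matrix conditioned on its value at one vector is again a Haar matrix between the orthogonal complements.

## 3. Main results

### 3.1 Filtering with a limited number of runs

Let $n=BN$ and $1\le p\le N/2$. Consider
$$
x_{k+1}=A_kx_k+w_k,\qquad y_k=C_kx_k+v_k,\qquad
A_k=\operatorname{diag}\big(\mathrm e^{\lambda_1}R_k^1,\dots,\mathrm e^{\lambda_B}R_k^B\big). \tag{1}
$$
The $R_k^b$ are $N\times N$ Haar matrices, the vectors $x_0,w_k,v_k$ are standard Gaussian, and all of these are independent. The exponents $\lambda_b\in\mathbb R$ and the sensor matrices $C_k\in\mathbb R^{p\times n}$ are deterministic and known. Define
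$$
h=N\sum_b\lambda_b^+,\qquad \iota=\log\frac N{N-p},\qquad s_c=\frac{2h}{N\iota}. \tag{2}
$$
We assume $h>0$. Note that $p/N\le\iota\le2p/N$.

At step $k$, a *filter* receives $y_k$, makes finitely many runs, and outputs a prediction $\hat x_{k+1}$. In a *run* it chooses $j\le k$ and $u\in\mathbb R^n$, and receives either $A_ju$ (a forward run) or $A_j^\top u$ (an adjoint run). It has no other access to the rotations. Its choices are arbitrary measurable functions of its past information and an independent random seed.

Let $\mathcal R_T$ be the number of runs in the first $T$ steps. The filter has *rate at most $s$* if $\limsup_T\mathbb E\mathcal R_T/T\le s$. As in [1], we measure the one-step-ahead error $e_k=x_k-\hat x_k$, and we put
$$
J=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb E|e_k|^2 .
$$
Expectations include the rotations. The process noise forces $J\ge n$ for every filter.

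### 3.2 Back-and-forth filter

Divide time into windows of length $\ell=\ell_1+\dots+\ell_B$. At $\ell_b$ of the steps of each window, $C_k$ reads the first $p$ coordinates of block $b$. *Insertion at time $k$* is the map $z\mapsto z+C_k^\top(y_k-C_kz)$. One adjoint run applies $A_k^{-1}$, because $A_k^{-1}$ and $A_k^\top$ differ by known block scalings.

For $s\ge1$ and $j\ge1$, define the odd integers
$$q_j=1+2\big(\lfloor j(s-1)/2\rfloor-\lfloor(j-1)(s-1)/2\rfloor\big).$$
Any $i$ consecutive terms have a sum within $2$ of $si$. Starting from $\hat x_0=0$, the filter treats the $j$th window as follows.

**Step 1.** As each measurement arrives, insert it. Except at the last time of the window, apply $A_k$ to obtain $\hat x_{k+1}$.

**Step 2.** At the last time, make $(q_j-1)/2$ round trips. A round trip moves the current vector back to the start of the window and forward again, with an insertion at every time. Blocks with $\lambda_b\le0$ keep the values they had before this step.

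**Step 3.** Apply $A_k$ to obtain the prediction for the start of the next window.

The window uses at most $q_j\ell$ runs, so the rate is at most $s$.

**Lemma 1.** *Let $\Pi_1,\dots,\Pi_l$ be independent, uniformly distributed orthogonal projectors of rank $p$ in $\mathbb R^N$, and let $M=(I-\Pi_l)\cdots(I-\Pi_1)$. For integers $1\le q\le\mu$,*
$$
\big(\mathbb E\|M\|^{2q}\big)^{1/q}\le\frac{\mathrm e(N+2\mu)}{\mu}\Big(1-\frac p{N+2\mu}\Big)^l .
$$

*Proof.* Let $u$ be an independent uniform unit vector. Then $|Mu|^2$ is a product of $l$ independent $\mathrm{Beta}((N-p)/2,p/2)$ variables. Each has $\mu$th moment
$$\prod_{j=0}^{\mu-1}\Big(1-\frac p{N+2j}\Big)\le\Big(1-\frac p{N+2\mu}\Big)^\mu .$$
Projecting $u$ on a leading right singular vector of $M$ gives $\mathbb E|Mu|^{2\mu}\ge\mathbb E\|M\|^{2\mu}\,\mathbb Eu_1^{2\mu}$, where
$$\mathbb Eu_1^{2\mu}=\prod_{j=0}^{\mu-1}\frac{1+2j}{N+2j}\ge\Big(\frac{\mu}{\mathrm e(N+2\mu)}\Big)^\mu .$$
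This proves the case $q=\mu$. Jensen's inequality gives the others. ∎

**Theorem 1.** *Fix $B$ and $\varepsilon\in(0,1)$. There are $c,K>0$, depending only on $B$ and $\varepsilon$, with the following property. If $N\ge K$ and $s_c\le cN$, the lengths $\ell_b$ can be chosen so that the above filter with $s=\max\{1,(1+\varepsilon)s_c\}$ satisfies*
$$
\sup_k\mathbb E|e_k|^2\le K\,\frac{N^2}{p}\,\mathrm e^{Ks_c}.
$$
*For $B=1$, the sensor matrix is constant, $C_k=[I_p\ \ 0]$.*

*Proof.* Choose $\delta\in(0,1/16)$ with $1+2B\delta\le(1+\varepsilon)(1-8\delta)$. Then choose $\omega\ge1/\delta$ with $(9/\delta)\mathrm e^{-(1-8\delta)\omega\delta}\le1/4$. Set
$$
f_b=N\lambda_b^+/h,\qquad \ell_b=\lceil\omega(f_b+\delta)/\iota\rceil,\qquad \mu=\lceil\delta N\rceil .
$$
Since $\sum_bf_b=1$ and $\iota\le1$, we have $\iota\ell\le\omega(1+2B\delta)$. In particular $\ell=O(N/p)$. For small $c$ and large $N$, we have $q_j\le s+2\le\mu\le2\delta N$.

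First let $\lambda_b\le0$. The error of this block has a rotation-invariant law. An insertion in the block multiplies its second moment by $1-p/N$, and each step adds at most $N+p$. Over a window, the product of the contraction factors is at most $\mathrm e^{-\omega\delta}\le1/4$. Hence the second moment is $O(N\ell)$.

Now let $\lambda=\lambda_b>0$. Drop the block index, and consider a window starting at time $t$. Put $S_i=R_{t+i-1}\cdots R_t$ and $C=[I_p\ \ 0]$. When the block is observed at time $t+i$,
$$
\mathrm e^{-\lambda i}y_{t+i}=CS_ix_t+\nu_i,\qquad \mathbb E\big[|\nu_i|^2\,\big|\,\text{rotations}\big]\le p\ell . \tag{3}
$$
Write the filter's current vector at time $t+i$ as $\mathrm e^{\lambda i}S_i(x_t-\xi)$. Moving forward or backward leaves $\xi$ unchanged. An insertion replaces $\xi$ by
$$
(I-\Pi_i)\xi-S_i^\top C^\top\nu_i,\qquad \Pi_i=S_i^\top C^\top CS_i .
$$
The two terms are orthogonal. At the end of Step 2 we therefore have
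$$
\xi=M(M^\top M)^{(q_j-1)/2}e_t+\xi',\qquad \mathbb E|\xi'|^2\le q_jp\ell^2,
$$
where $M$ is the time-ordered product of the $\ell_b$ matrices $I-\Pi_i$. The matrix $M$ is independent of $e_t$.

Conjugation by an independent Haar matrix preserves $\|M\|$ and makes the $\Pi_i$ independent and uniform. The mean value theorem gives $-\log(1-p/(N+2\mu))\ge(1-8\delta)\iota$. Thus Lemma 1 yields
$$
\mathbb E\|M\|^{2q_j}\le\theta^{q_j},\qquad \theta=\tfrac14\mathrm e^{-(1-8\delta)\omega f_b}.
$$
Moreover, $2\lambda\ell=f_bs_c\iota\ell\le s(1-8\delta)\omega f_b$, so $\mathrm e^{2\lambda\ell}\theta^s\le1/4$.

Let $u_j$ be the root mean square error of the block at the start of window $j$. Then $u_1=\sqrt N$ and
$$
u_{j+1}\le\mathrm e^{\lambda\ell}\Big(\theta^{q_j/2}u_j+\ell\sqrt{(s+2)p}+\sqrt{N\ell}\Big). \tag{4}
$$
A product of $i$ consecutive factors $\mathrm e^{\lambda\ell}\theta^{q_j/2}$ is at most $2^{-i}/\theta\le2^{2-i}\mathrm e^{\omega}$. Also $\lambda\ell=O(s_c)$. Iterating (4) gives the asserted bound at the start of each window. The errors inside a window are bounded by the right side of (4) with $\theta$ replaced by $1$. Summing over the blocks completes the proof. ∎

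### 3.3 The gain from one run

We next show that no use of a run is asymptotically more effective than in the filter above. We begin with a single time.

Let $H$ be a linear map on $(\mathbb R^N)^B$ of rank at most $d<N$. For $P\in[1,\infty)^B$, put $D=\operatorname{diag}(P_1^{-1}I_N,\dots,P_B^{-1}I_N)$. A Gaussian vector with covariance $D$, conditioned on its image under $H$, has covariance $D^{1/2}(I-\Pi)D^{1/2}$. Here $\Pi$ is the orthogonal projector onto the range of $D^{1/2}H^\top$. Define
$$
\alpha_b(P)=\frac{\operatorname{Tr}\Pi_{bb}}N,\qquad \gamma_b(P)=\frac{P_b}{1-\alpha_b(P)} .
$$
Thus $N/\gamma_b(P)$ is the conditional mean square error of block $b$. Since $\alpha_b\ge0$ and $\sum_b\alpha_b\le d/N$,
$$
\prod_b\big(1-\alpha_b(P)\big)\ge1-d/N. \tag{5}
$$
This inequality lets us treat sensors that mix the blocks arbitrarily.

Rotations preserve norms, so we need an error bound for priors on spheres.

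**Lemma 2.** *Let $\zeta^1,\dots,\zeta^B$ be independent and uniform on the sphere of radius $\sqrt N$ in $\mathbb R^N$. Suppose that $0<\eta<1$, $d\le2N/3$ and $k+2\le\eta N/12$. A randomized procedure receives $H\zeta$ and makes at most $k$ adaptive requests, each of one of two types:*

- *an exact inner product $\langle u,\zeta^b\rangle$;*
- *a vector $Y=\sqrt\tau\,\zeta^b+g$, with a new standard Gaussian $g$.*

*Let $P_b$ be $1$ plus the sum of the values $\tau$ used for block $b$, and suppose that the procedure keeps every $P_b\le\bar P$. Then, for each $b$, its output $\hat z$ satisfies*
$$
\mathbb P\Big(|\zeta^b-\hat z|^2<(1-\eta)\frac N{\gamma_b(P)}\Big)\le(N\bar P)^B\mathrm e^{-\eta^2N/64}.
$$

*Proof.* Fix the random seed. Extend the procedure to all $\zeta\in(\mathbb R^N)^B$, stopping it before it exceeds either limit.

Let $\mathcal S^b\subset\mathbb R^N$ be the projection of the row space of $H$ on block $b$. Its dimension is at most $d$. In each block, build an orthonormal basis as follows. Start with a basis of $\mathcal S^b$, add the vectors $u$ and $Y$ of that block by Gram–Schmidt as they occur, and complete the basis at the end. The basis is determined by the data of the procedure. Its last two vectors are orthogonal to $\mathcal S^b$ and to all the vectors $u$ and $Y$ of the block.

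Let $\mathcal E$ be the event in the statement with the last two coordinates of $\zeta^b-\hat z$ deleted. It contains the original event.

*Gaussian prior.* Suppose first that $\zeta$ is standard Gaussian. The posterior is then Gaussian. Its covariance is $D^{1/2}(I-\Pi')D^{1/2}$, where $\Pi'\ge\Pi$ is an orthogonal projector of rank at most $\operatorname{rank}\Pi+k$. Let $X$ be the truncated error multiplied by $\sqrt{P_b}$. Its posterior covariance $\Sigma$ satisfies
$$0\le\Sigma\le I,\qquad \operatorname{Tr}\Sigma\ge N(1-\alpha_b)-k-2 .$$
Since $1-\alpha_b\ge1/3$, the event $\mathcal E$ implies $|X|^2\le\operatorname{Tr}\Sigma-\eta N/4$. For every posterior mean and every $\vartheta>0$,
$$
\mathbb E\big[\mathrm e^{-\vartheta|X|^2}\,\big|\,\text{data}\big]\le\det(I+2\vartheta\Sigma)^{-1/2}\le\mathrm e^{-\vartheta\operatorname{Tr}\Sigma+\vartheta^2N}.
$$
Taking $\vartheta=\eta/8$ shows that $\mathcal E$ has probability at most $\mathrm e^{-\eta^2N/64}$.

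*Change of prior.* Given $\zeta$, the vectors $Y_1,Y_2,\dots$ have the following density with respect to independent standard Gaussian vectors:
$$
\exp\Big(\sum_j\sqrt{\tau_j}\langle Y_j,\zeta^{b_j}\rangle\Big)\prod_b\mathrm e^{-(P_b-1)|\zeta^b|^2/2}. \tag{6}
$$
To compute the probability of $\mathcal E$, fix the sequence $(Y_j)$ and integrate its indicator times (6) over $\zeta$.

For a fixed sequence, each new basis vector is a function of the coordinates of $\zeta$ along basis vectors already chosen. Both priors are invariant under separate rotations of the blocks. Hence, under either prior, the coordinates in the adaptive bases have the same law as in fixed bases.

Let $\xi^b$ consist of the first $N-2$ coordinates of block $b$. The event $\mathcal E$, the numbers $P_b$ and the first factor of (6) depend only on $(\xi^b)_b$. Integrate out the last two coordinates. Under the Gaussian prior, block $b$ contributes the weight
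$$
P_b^{-1}(2\pi)^{1-N/2}\mathrm e^{-P_b|\xi^b|^2/2}.
$$
Under the spherical prior, $\xi^b$ is uniform in the ball of radius $\sqrt N$. The weight is then
$$
\Gamma(N/2)(\pi N)^{1-N/2}\mathrm e^{-(P_b-1)N/2}\,\mathbf 1\{|\xi^b|^2\le N\},
$$
where $\Gamma$ is the gamma function. By Stirling's formula, the second weight divided by the first is at most
$$P_b\,\Gamma(N/2)(N/2)^{1-N/2}\mathrm e^{N/2}\le N\bar P .$$
Multiplying over the blocks proves the lemma. ∎

We now consider a chain of sites $0,\dots,L$. Let $Z_i^b$, $0\le i<L$, be Haar matrices, and let $\zeta_0^b$ be uniform on the sphere of radius $\sqrt N$, all independent. Put $\zeta_{i+1}^b=Z_i^b\zeta_i^b$. All the vectors $\zeta_i^b$ are then independent and uniform on that sphere.

An algorithm receives $H_i\zeta_i$ for every $i$, where the $H_i$ are known linear maps of rank at most $d$. A *forward query on edge $i$* returns $(Z_i^bu^b)_b$ for chosen vectors $u^b$. A *backward query* uses the transposes.

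**Lemma 3.** *Fix $B$ and $0<\eta\le1/12$. There is $\kappa>0$ such that the following holds for all sufficiently large $N$, all $d\le2N/3$ and all $L,Q\le\kappa N$. For every algorithm making at most $Q$ queries, its output satisfies*
$$
\prod_b\frac{|\zeta_L^b-\hat z^b|^2}{N}\ \ge\ (4L+6)^{-B}\,\mathrm e^{-12\eta BQ}\,(1-d/N)^{Q} \tag{7}
$$
*with probability at least $1-\mathrm e^{-\kappa N}$. If all queries are forward, the last factor can be replaced by $(1-d/N)^{L+1}$.*

*Proof.* We simulate the queries using only the requests of Lemma 2, and then bound the precisions that the simulation uses.

*Simulation of a query.* A query sends a vector from a site $i$ to a neighboring site $j$. We describe one block and omit its index. Let $V$ be the span of the earlier inputs and outputs of this edge at site $i$, and let $W$ be the corresponding span at site $j$. The map from $V$ to $W$ is known, so we may assume that the input $u$ is a unit vector orthogonal to $V$. Put
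$$
\beta=\frac N{\operatorname{dist}(\zeta_i,V)^2}=\frac N{\operatorname{dist}(\zeta_j,W)^2},\qquad
\beta'=\frac N{\operatorname{dist}(\zeta_i,V+\mathbb Ru)^2}.
$$
At the first query on an edge, $\beta=1$. The value $\beta'$ of one query is the value $\beta$ of the next query on that edge, in either direction.

Condition on all the $\zeta$'s and on the history. By Proposition 1, the true answer is uniform among the unit vectors $u'\perp W$ with
$$\langle u',\zeta_j\rangle=\langle u,\zeta_i\rangle. \tag{8}$$

The simulator requests $\langle u,\zeta_i\rangle$. Together with the earlier requests, this determines the projection of $\zeta_i$ on $V+\mathbb Ru$, and hence $\beta$ and $\beta'$. It next requests
$$
Y=\sqrt\tau\,\zeta_j+g,\qquad \tau=\beta'-\beta+5\eta\beta', \tag{9}
$$
and draws an independent standard Gaussian $g'$. Let $Y_\perp$ and $g'_\perp$ be the projections of $Y$ and $g'$ on $W^\perp$. The simulator requests their inner products with $\zeta_j$. It then selects a unit vector $u'$ in their span that satisfies (8), with coefficients depending only on inner products.

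This construction is invariant under rotations that fix $W$ and $\zeta_j$. So whenever it succeeds, $u'$ has exactly the required conditional law.

Let $z$ be the projection of $\zeta_j$ on $W^\perp$, so that $|z|^2=N/\beta$. Condition (8) prescribes an angle between the lines of $u'$ and $z$ with cotangent $\sqrt{(\beta'-\beta)/\beta}$. The construction succeeds if the angle between $Y_\perp$ and $z$ is no larger. Except with probability $2\mathrm e^{-\eta^2N/2}$, we have $\langle g,z\rangle\ge-\eta\sqrt N|z|$ and $|g|\le(1+\eta)\sqrt N$. The cotangent of the latter angle is then at least $(\sqrt{\tau/\beta}-\eta)/(1+\eta)$. This suffices, because
$$
\big((1+\eta)\sqrt{\beta'-\beta}+\eta\sqrt\beta\big)^2\le\tau .
$$

*Use of Lemma 2.* Let $P_i^b$ be $1$ plus the sum of the values $\tau$ received by block $b$ of site $i$. Let $\gamma_i^b=\gamma_b(P_i)$, computed with $H_i$. The simulator halts if a construction fails, or if a request would raise some $P_i^b$ above
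$$\bar P=(2L+3)6^Q .$$
After a halt, the remaining answers are drawn from their true conditional law. The resulting process therefore has the law of the original one.

Until it halts, the simulator acts on each site as a procedure of Lemma 2 with $k\le3BQ$. The other sites are independent of that site and count as part of the seed. Apply the lemma at each query, using the projection of $\zeta_i^b$ on $V+\mathbb Ru$ as the output. Apply it also to the final output. This gives
$$
\beta'\le\frac{\gamma_i^b}{1-\eta}\le(1+2\eta)\gamma_i^b,\qquad |\zeta_L^b-\hat z^b|^2\ge\frac{(1-\eta)N}{\gamma_L^b}. \tag{10}
$$
The probability that a construction fails, or that (10) fails before a halt, is at most
$$
2BQ\,\mathrm e^{-\eta^2N/2}+B(Q+1)(L+1)(N\bar P)^B\mathrm e^{-\eta^2N/64}.
$$
For small $\kappa$ and large $N$, the hypothesis on $k$ holds and this bound is at most $\mathrm e^{-\kappa N}$. We work outside this exceptional event. The next argument also shows that the limit $\bar P$ causes no halt.

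*Accounting of precisions.* Fix a block and again omit its index. Let $F_i$ and $G_i$ be the sums of the values $\tau$ sent forward and backward over edge $i$, with $F_{-1}=G_L=0$. Then
$$P_i=1+F_{i-1}+G_i .$$
Let $\pi_i$ be the largest value of $\gamma_i-P_i$ so far. Let $X_i$ be $12\eta$ times the sum, over the queries on edge $i$, of the value of $\gamma$ at the sending site. All of $F_i,G_i,\pi_i,X_i$ are nondecreasing in time.

Immediately after a forward query on edge $i$, summing (9) over the queries on that edge and using (10) gives
$$
1+F_i+G_i\le\gamma_i+X_i\le1+F_{i-1}+G_i+\pi_i+X_i .
$$
The term $G_i$ cancels: information sent back to its source is not counted twice. By monotonicity, and by the same argument for backward queries, we have at all times
$$
F_i\le F_{i-1}+\pi_i+X_i,\qquad G_i\le G_{i+1}+\pi_{i+1}+X_i .
$$
Define $\Psi=1+\sum_i\pi_i+\sum_iX_i$. Summing from the two ends of the chain gives, for every $j$,
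$$
P_j\le\Psi-\pi_j,\qquad \gamma_j\le\Psi. \tag{11}
$$

Consider a query from $i$ to $j$, and mark the new values by primes. The sum of the $X$'s increases by $12\eta\gamma_i\le12\eta\Psi$. Among the $\pi$'s, only $\pi_j$ can change. Hence (11) gives $P_j'\le(1+12\eta)\Psi$. With $\alpha$ evaluated at the new precisions of site $j$, the increase of $\pi_j$ is at most $\gamma_j'-P_j'=P_j'\alpha/(1-\alpha)$. Therefore
$$
\Psi'\le\frac{1+12\eta}{1-\alpha}\,\Psi. \tag{12}
$$

Initially $\Psi\le2L+3$, and the factor in (12) is at most $6$. So no precision exceeds $\bar P$. In one query all blocks have the same receiving site, and (5) bounds the product of their factors in (12). At the end,
$$
\prod_b\gamma_L^b\le\prod_b\Psi^b\le(2L+3)^B\mathrm e^{12\eta BQ}(1-d/N)^{-Q}.
$$
Together with (10), this proves (7).

*Forward queries only.* Suppose that edge $i$ receives $Q_i\ge1$ queries, and consider the last of them. By (9) and (10),
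$$P_{i+1}^b\le(1+5\eta Q_i)\beta'\le\mathrm e^{7\eta Q_i}\gamma_i^b,$$
with $\gamma_i^b$ evaluated at that time. By (5) and the monotonicity of $P_i^b$, the final values satisfy
$$
\prod_bP_{i+1}^b\le\mathrm e^{7\eta BQ_i}(1-d/N)^{-1}\prod_bP_i^b .
$$
This also holds when $Q_i=0$. Iterate from $P_0^b=1$, use (5) once more at site $L$, and apply (10). ∎

### 3.4 Lower bound for all filters

**Theorem 2.** *Fix $B$ and $\varepsilon\in(0,1)$. Consider (1) with arbitrary deterministic sensor matrices $C_k$.*

*(a) There is $c>0$, depending only on $B$ and $\varepsilon$, such that the following holds for $N\ge1/c$. If $1\le s\le\min\{(1-\varepsilon)s_c,\ cN\}$, then every filter of rate at most $s$ satisfies*
$$J\ge\exp(cNs_c/s).$$

*(b) For each $s\ge1$ there is $c'>0$, depending only on $B$, $\varepsilon$ and $s$, such that the following holds for $N\ge1/c'$. If $s_c\ge1+\varepsilon$, then every filter of rate at most $s$ that makes no adjoint runs satisfies $J\ge\exp(c'N)$.*

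*Proof.* We prove (a) first. Set
$$\delta=\varepsilon/26,\qquad \eta=\delta^2/(24B),\qquad m=\max\{1,\lfloor\delta N/p\rfloor\},\qquad d=mp .$$
Then $\delta/2\le d/N\le1/2$ and $d/N\le m\iota\le1$. Take $\kappa$ from Lemma 3, valid for any number of blocks up to $B$, and put
$$
\kappa_0=\min\{\kappa/4,\delta^2\},\qquad L=\lfloor\kappa_0N/s\rfloor,\qquad Q=\lfloor(1+\delta)sL\rfloor .
$$
For $c\le\kappa_0/2$ we have $L\ge\kappa_0N/(2s)$.

*Selection of a time interval.* For $t\ge1$, divide the times $t,\dots,t+mL-1$ into $L$ segments of length $m$. Call $A_{t+im-1}$, $1\le i\le L$, the *boundary matrices*. Let $q(t)$ be the number of runs on them before $\hat x_{t+mL}$ is output.

Each run is counted for at most $L$ values of $t$. Thus the upper time average of $\mathbb Eq(t)$ is at most $sL$. By Markov's inequality,
$$
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb P\big(q(t)\le Q\big)\ge\frac\delta{1+\delta}\ge\frac\delta2. \tag{13}
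$$

*Reduction to a chain.* Fix $t$ and put $z=w_{t-1}$. Condition on the seed, on $x_0$, on all other noise vectors, and on all matrices except the boundary ones. For blocks with $\lambda_b\le0$, condition also on $z^b$ and on the boundary rotations. From now on, $b$ ranges over the remaining $B'\ge1$ blocks.

Let $Z_i^b$ be the product of the rotations of segment $i$, for $0\le i<L$. These are independent Haar matrices. A run on a boundary matrix is equivalent to one query to $(Z_i^b)_b$ in the same direction. All other runs can be answered from the conditioned data.

Let $\bar x_k$ be the trajectory obtained by replacing the unknown blocks of $z$ by zero. Computing it up to time $t+mL$ requires one product with each $Z_i^b$. We reveal these products in order. We also transport each of their inputs to all the other sites, using further products with the matrices and their transposes. After padding, this reveals each $Z_i^b$ on a subspace $E_i^b$ of dimension exactly $L$, with $Z_i^bE_i^b=E_{i+1}^b$. None of this depends on the unknown blocks of $z$. By Proposition 1, the restrictions to the orthogonal complements remain independent Haar matrices, of dimension $N'=N-L$.

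Finally, reveal the component of $z^b$ in $E_0^b$ and the norm $\rho_b$ of the remainder. Rescale the remainder to norm $\sqrt{N'}$ and call it $\zeta_0^b$. Up to known terms, the measurements of segment $i$ are now a known linear function of $\zeta_i$ of rank at most $d$. This is the setting of Lemma 3 in dimension $N'$, with $H_L=0$. Its hypotheses hold, since $L,Q\le\kappa N'$ and $d/N'\le d/N+\delta^2\le2/3$.

Stop the filter if it attempts more than $Q$ boundary runs. Otherwise, subtract $\bar x_{t+mL}$ from its prediction, project on the complements of the $E_L^b$, and rescale. This gives estimates $\hat z^b$ with
$$
|e^b_{t+mL}|^2\ge\mathrm e^{2\lambda_bmL}\rho_b^2\,\frac{|\zeta_L^b-\hat z^b|^2}{N'}. \tag{14}
$$

*Comparison of growth and gain.* We have $-\log(1-d/N)\le(1+2\delta)m\iota$. Indeed, the left side equals $\iota$ if $m=1$, and otherwise $d/N\le\delta$. Since $m\iota\ge\delta/2$,
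$$
-\log(1-d/N')\le-\log(1-d/N)+4\delta^2\le(1+10\delta)m\iota,\qquad 12\eta B\le\delta m\iota. \tag{15}
$$
Also $\sum_b2\lambda_b=s_c\iota$, while
$$(1+11\delta)Q\le(1+\varepsilon/2)sL\le(1-\varepsilon/2)s_cL .$$
For large $N$, with probability at least $1-\delta/4$, inequality (7) holds and all $\rho_b\ge1$. If also $q(t)\le Q$, then (14) and (15) give
$$
\prod_b|e^b_{t+mL}|^2\ge(4L+6)^{-B'}\exp\big(\tfrac12\varepsilon s_c\,m\iota L\big).
$$
The largest factor is at least the geometric mean. Combining this with (13), we obtain
$$
J\ge\frac{\delta}{4(4L+6)}\exp\Big(\frac{\varepsilon\delta s_cL}{4B}\Big).
$$
Since $\kappa_0N/(2s)\le L\le N$ and $s_c/s\ge1$, statement (a) follows for a sufficiently small $c$.

For (b), use the same construction with $\eta=\delta^2/(48Bs)$. Then $12\eta BQ\le\delta m\iota L$. The forward-only form of Lemma 3 and the first part of (15) give
$$
\prod_b|e^b_{t+mL}|^2\ge(4L+6)^{-B'}\exp\Big(m\iota\big[s_cL-(1+\varepsilon/2)(L+1)\big]\Big).
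$$
The exponent is at least $\varepsilon\delta L/4-2$, and $L$ is proportional to $N$. The conclusion follows from (13) as before. ∎

The proof conditions on the measurement noise, so Theorem 2 also holds for noiseless sensors. The next proposition shows that the exponent in (a) has the correct order.

**Proposition 2.** *Let the sensors read the first $p$ coordinates of the blocks in cyclic order. There is $K$, depending only on $B$, such that for $N\ge K$ and $2\le s\le N$ some filter of rate at most $s$, using forward runs only, satisfies*
$$J\le N^K\exp(24BNs_c/s).$$

*Proof.* Put $\ell=B\lceil2N/p\rceil$, and use periods of length $\ell'=\lceil2N\ell/s\rceil$. During the first $\ell$ steps of each period, determine $A_k$ completely. This takes $N$ runs per step, since a run acts on all blocks at once. Use one more run per step for forecasting. The rate is at most $1+N\ell/\ell'\le s$.

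Blocks with $\lambda_b\le0$ use insertion and, as in Theorem 1, have polynomially bounded error. For each other block, estimate the state at the start of the period by least squares from the equations (3) collected in those $\ell$ steps.

The coefficient matrix $H$ has $M\ge2N$ rows. After an independent rotation, it has the law of an $M\times N$ standard Gaussian matrix $G$ whose successive groups of $p$ rows have been orthonormalized. Hence $\|H^+\|\le\|G\|_F\|G^+\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. The inverse Wishart mean and the independence of $\|G\|_F$ and $G/\|G\|_F$ give
$$\mathbb E\|G\|_F^2\|G^+\|_F^2=\frac{(MN-2)N}{M-N-1}.$$
By (3), the least squares estimate therefore has mean square error polynomial in $N$. It is propagated for at most $\ell+\ell'\le12BN^2/(ps)$ steps before it is replaced. Since $2\lambda_b\le s_c\iota\le2s_cp/N$, the claim follows. ∎

## 4. Examples

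### 4.1 A fixed fraction of observed coordinates

Take $B=1$, $\mathrm e^{\lambda_1}=2$ and $C=[I_p\ \ 0]$ with $p=0.4n$, the sensor fraction used in the simulations of [1]. All modes are unstable, so the criterion $r\ge r'$ asks for full rank. In contrast,
$$s_c=\frac{2\log2}{\log(5/3)}=2.713\ldots$$
For large $n$, an average of $2.8$ runs per step gives $J=O(n)$, the same order as the Kalman filter. With $2.7$ runs per step, every filter has $J\ge\mathrm e^{cn}$. Without the adjoint, the error is exponential at every fixed rate. This covers ensemble filters of fixed size with any inflation or localization.

### 4.2 A single sensor

Take $B=1$, $\mathrm e^{\lambda_1}=2$ and $C=[1\ \ 0]$, so that $s_c\sim(2\log2)n$. By Theorem 2 and Proposition 2, the least error at rate $s$ is
$$\exp\big(\Theta(n^2/s)\big),\qquad 2\le s\le cn .$$
The Kalman filter is optimal, so Proposition 2 with $s=n$ bounds its error by $\mathrm e^{O(n)}$. A filter whose error is at most a fixed power of the Kalman error therefore needs $\Omega(n)$ runs per step. If a run is a dense matrix–vector product, this means $\Omega(n^3)$ operations. Thus no method that accesses this model only through runs can reach that accuracy at less than the cubic cost of the Kalman filter.

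## 5. Conclusion

For the block-isotropic systems (1), with $s_c$ between $1$ and a small multiple of $N$, we determined the critical rate of model runs, including its constant. It is asymptotically twice the entropy per sensor when $p\ll N$. The lower bound holds for all algorithms and all predetermined linear sensors, and a back-and-forth filter with scheduled sensors attains it. With an adjoint, the required computation can therefore be far smaller than the number of unstable modes suggests.

The time variation is essential, since a constant matrix can be learned once. We have not treated the critical rate $s=s_c$, attainability with generic sensors when $B>1$, or dynamics that are not isotropic within the blocks. The last case is the natural next step toward nonlinear models.
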